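# A Short Proof That LightSAM Is Parameter-Agnostic

Claude

*Autonomous unpublished manuscript*

**Abstract.** LightSAM, due to Cheng et al., is a version of Sharpness-Aware Minimization (SAM) whose ascent and descent steps are both adaptive. Their main theorem says that the AdaGrad-Norm version converges for every perturbation radius and learning rate, assuming only smoothness and affine noise variance. We give a short, self-contained proof. The key observation is that the squared errors caused by the perturbation, weighted by the step sizes, sum to at most a constant on every sample path. The perturbed weights then drop out of the analysis. We obtain an explicit $O(\sqrt{\ln T}/T^{1/4})$ bound whose leading term does not depend on the radius. The same argument gives the rates of the AdaGrad and Adam versions, the latter without a logarithm.

## I. Introduction

SAM [2] looks for flat minima by evaluating each gradient at a point slightly uphill of the current weights. It has two hyper-parameters, the perturbation radius $\rho$ and the learning rate $\eta$, and most convergence guarantees tie them to unknown constants of the problem. Cheng et al. [1] removed this restriction by scaling both steps adaptively. For the resulting algorithm, LightSAM, their Theorem 1 gives convergence for all $\rho$ and $\eta$.

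Their proof is long because the descent direction is a biased gradient, taken at a point $w_t$ that depends on the current minibatch. They introduce a noise-free copy of $w_t$, run descent arguments along both $x_t$ and $w_t$, and combine two estimates that bound each other. They then import the second stage of the AdaGrad analysis in [3] and solve two logarithmic inequalities. This suggests a question:

*Does the proof need to follow the perturbed weights at all?*

We show that it does not. Our contributions are as follows.

- We bound the total effect of the perturbation by a deterministic constant (Lemma 1). After this lemma, the proof never mentions $w_t$ or the ascent accumulator.
- We prove the main theorem of [1] with one descent inequality and one summation by parts, quoting no earlier convergence result. The assumptions and the range of $(\rho,\eta)$ are unchanged. The Appendix recovers the explicit formula of [1] under the normalizations it relies on.
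- We derive the rate of the AdaGrad version from the one-dimensional case of the main theorem. For the Adam version, we move the momentum onto the step sizes and reuse the same lemma.

## II. Related Work

### A. Sharpness-Aware Minimization

Andriushchenko and Flammarion [4] use smoothness of the sample losses to compare the two gradients computed on one minibatch. Khanh et al. [5] treat SAM as an inexact gradient method, and we adopt this viewpoint. AdaSAM [6] adapts the learning rate and assumes bounded gradients. Oikonomou and Loizou [7] analyze Polyak step sizes for SAM on convex losses.

### B. Adaptive Optimizer

Ward et al. [8] introduced the comparison of the AdaGrad step size with a predictable one. The use of Young's inequality scaled by a conditional second moment appears in [8], [9]. Faw et al. [10] covered affine variance, and Wang et al. [3] gave a much shorter proof. Later work uses stopping times [11] or allows heavy tails [12], [13]. These results concern unbiased gradients. Surendran et al. [14] allow biased gradients, with an additive bias term in the rate.

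Our largest debt is to [3]. The weighted sum $Q$ below comes from there, as does the plan of bounding first $Q$ and then $\mathbb E\sqrt{v_T}$. Our summation by parts is a form of their telescoping of $\|\nabla f(x_t)\|^2/\sqrt{v_t}$.

Wang et al. [15] extend that method to Adam through an auxiliary sequence of iterates, and obtain a rate without logarithms. We instead view Adam as a weighted AdaGrad, following Zou et al. [16], and regroup the momentum sum by gradient, as in [9].

### C. Parameter-Agnostic Optimization

As in [1], a method is called parameter-agnostic if it converges whatever the values of its hyper-parameters. The algorithms below, and the discovery that SAM can have this property, belong to [1]. We know of no other proof of their theorem. Table I compares the two arguments.

**Table I. Ingredients of the two proofs of the main theorem.**

| | Cheng et al. [1] | This work |
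|---|---|---|
| Descent inequality | along $x_t$ and $w_t$ | along $x_t$ |
| Virtual sequences | $\hat u_t,\hat w_t$ | none |
| Cost of the perturbation | logarithms of random accumulators | a constant |
| Growth of the accumulator | imported from [3] | one display |
| Closing the estimates | two further lemmas | AM–GM |

## III. Methodology

### A. Problem Setup

The objective $f(x)=\frac1n\sum_{i=1}^n f(x,i)$ on $\mathbb R^d$ is bounded below. The initial point $x_1$ is fixed, and $\Delta=f(x_1)-\inf f$. Minibatches $\xi_1,\xi_2,\dots$ are i.i.d., with $\mathbb E f(x,\xi)=f(x)$. There are finitely many possible minibatches, so all expectations below are finite.

**Notations.** We write $\|\cdot\|$ and $\|\cdot\|_1$ for the $\ell_2$ and $\ell_1$ norms, and $\mathcal F_t=\sigma(\xi_1,\dots,\xi_t)$. Unmarked sums run over $t=1,\dots,T$. For all three algorithms,
$$
G_t=\nabla f(x_t),\qquad s_t=\nabla f(x_t,\xi_t),\qquad g_t=\nabla f(w_t,\xi_t),\qquad e_t=g_t-s_t .
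$$
We use Young's inequality $yz\le y^2/4+z^2$. We also use the integral comparison
$$
\sum_t (z_t-z_{t-1})\varphi(z_t)\le\int_{z_0}^{z_T}\varphi(z)\,dz, \tag{1}
$$
valid for $0<z_0\le\dots\le z_T$ and nonincreasing $\varphi$.

### B. LightSAM-I (AdaGrad-Norm)

> **Algorithm 1** [1]. Set $u_0=v_0=\epsilon^2$, where $\epsilon>0$. For $t=1,\dots,T$, draw $\xi_t$ and compute
> $$u_t=u_{t-1}+\|s_t\|^2,\qquad w_t=x_t+\rho\,s_t/\sqrt{u_t},$$
> $$v_t=v_{t-1}+\|g_t\|^2,\qquad x_{t+1}=x_t-\eta\,g_t/\sqrt{v_t}.$$

**Assumption 1** ($L$-smoothness). For some $L>0$ and all $x,y,\xi$, we have $\|\nabla f(x,\xi)-\nabla f(y,\xi)\|\le L\|x-y\|$.

**Assumption 2** (Affine noise variance). For some $D_0,D_1>0$ and all $x$, we have $\mathbb E\|\nabla f(x,\xi)\|^2\le D_0+D_1\|\nabla f(x)\|^2$.

In particular, $f$ is $L$-smooth. Since $x_t$ is $\mathcal F_{t-1}$-measurable,
$$
\mathbb E[s_t\mid\mathcal F_{t-1}]=G_t,\qquad 
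\mathbb E[\|s_t\|^2\mid\mathcal F_{t-1}]\le\sigma_t^2:=D_0+D_1\|G_t\|^2. \tag{2}
$$

**Technical Challenge.** The algorithm moves along $g_t$, for which (2) is not available, and its step size depends on the current sample. We therefore take conditional expectations only of $s_t$ and $\|s_t\|^2$. Everything involving $g_t$ is estimated path by path.

**Theorem 1.** *Under Assumptions 1 and 2, for all $\rho\ge0$, $\eta>0$, $\epsilon>0$ and $T\ge1$, Algorithm 1 satisfies*
$$
\sum_t\mathbb E\|\nabla f(x_t)\|\le 2\sqrt{TW\big(M+\eta L\ln(W/\epsilon)\big)},
$$
*where*
$$
\kappa=1+\frac{\rho L}{\epsilon},\qquad R=\frac{6\sqrt\kappa\,\rho^2L^2}{\epsilon},\qquad \lambda=\sqrt{2D_0T+\epsilon^2},
$$
$$
M=\frac\Delta\eta+R+\frac{\sigma_1^2+8D_1^2\eta^2L^2}{\epsilon},\qquad W=3\lambda+(12D_1+9)M .
$$

Since $M$ does not depend on $T$, we have $W\sim3\sqrt{2D_0T}$. This gives the rate.

**Corollary 1.** *As $T\to\infty$,*
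$$
\frac1T\sum_t\mathbb E\|\nabla f(x_t)\|\le(1+o(1))\,\frac{\big(6\sqrt{2D_0}\,\eta L\ln T\big)^{1/2}}{T^{1/4}} .
$$

**Remark 1.** This is the order of the explicit bound in [1, Theorem 1], and it implies the rate $O(\ln T/T^{1/4})$ of [1, Corollary 1]. Here the leading term involves neither $\rho$ nor $\epsilon$. If Assumption 2 holds with $D_0=0$, letting $D_0\downarrow0$ in Theorem 1 gives $O(T^{-1/2})$.

The proof uses two lemmas. The first contains everything that is specific to SAM.

**Lemma 1.** *Under Assumption 1, every sample path of Algorithm 1 satisfies $\sum_t\|e_t\|^2/\sqrt{v_t}\le R$.*

*Proof.* Smoothness gives $\|e_k\|\le\rho L\|s_k\|/\sqrt{u_k}$. If $u_k>4\rho^2L^2$, then $\|e_k\|\le\|s_k\|/2$, so $\|s_k\|\le2\|g_k\|$. The other indices $k$ form an initial segment, on which the $\|s_k\|^2$ sum to at most $4\rho^2L^2$. Since $v_t\ge\epsilon^2$, it follows that
$$
u_t\le4\rho^2L^2+4v_t\le4\kappa^2v_t .
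$$
Hence $\sqrt{v_t}\ge\sqrt\epsilon\,v_t^{1/4}\ge\sqrt{\epsilon/(2\kappa)}\,u_t^{1/4}$. By (1),
$$
\sum_t\frac{\|e_t\|^2}{\sqrt{v_t}}
\le\rho^2L^2\sqrt{\frac{2\kappa}\epsilon}\sum_t\frac{\|s_t\|^2}{u_t^{5/4}}
\le\rho^2L^2\sqrt{\frac{2\kappa}\epsilon}\cdot\frac4{\sqrt\epsilon}\le R.\qquad\blacksquare
$$

The second lemma handles the dependence of the step size on the sample. It uses only (2). Theorem 1 needs just the case $b_t=a_t=1/\sqrt{v_t}$ and $K=1$. The general case has the same proof and will cover Adam.

**Lemma 2.** *Assume (2), and let $a_t\ge0$ be $\mathcal F_t$-measurable. Let $b_t$ be any random variables such that, for a constant $K$ and all $1\le t\le T$,*
$$
0\le b_t\le a_{t-1},\qquad \sum_{k=t}^T(a_{k-1}-b_k)\le Ka_{t-1}.
$$
*Then $Q:=\mathbb E\sum_ta_{t-1}\|G_t\|^2$ satisfies*
$$
\frac Q4\le Ka_0\sigma_1^2+\mathbb E\Big[
\underbrace{\sum_tb_t\langle G_t,g_t\rangle}_{S_1}
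+\underbrace{\sum_tb_t\|e_t\|^2}_{S_2}
+4K^2D_1^2\underbrace{\sum_{t<T}a_t\|G_{t+1}-G_t\|^2}_{S_3}\Big].
$$

*Proof.* Put $\delta_t=a_{t-1}-b_t$. Both $b_t$ and $\delta_t$ lie in $[0,a_{t-1}]$, so Young's inequality gives
$$
\begin{aligned}
a_{t-1}\langle G_t,s_t\rangle
&=b_t\langle G_t,g_t\rangle-b_t\langle G_t,e_t\rangle+\delta_t\langle G_t,s_t\rangle\\
&\le b_t\langle G_t,g_t\rangle+b_t\|e_t\|^2+\delta_t\sigma_t^2
+\frac{a_{t-1}\|G_t\|^2}{4}\Big(1+\frac{\|s_t\|^2}{\sigma_t^2}\Big).
\end{aligned}
$$
Summing and taking expectations with (2), we get
$$
Q/2\le\mathbb E\Big[S_1+S_2+\sum_t\delta_t\sigma_t^2\Big]. \tag{3}
$$
The tails $H_t=\sum_{k=t}^T\delta_k$ lie in $[0,Ka_{t-1}]$. Also, $\|G_t\|^2-\|G_{t-1}\|^2\le2\|G_t\|\|G_t-G_{t-1}\|$. Summation by parts and Young's inequality give
$$
\begin{aligned}
\sum_t\delta_t\sigma_t^2
&=H_1\sigma_1^2+\sum_{t\ge2}H_t(\sigma_t^2-\sigma_{t-1}^2)\\
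&\le Ka_0\sigma_1^2+2KD_1\sum_{t\ge2}a_{t-1}\|G_t\|\|G_t-G_{t-1}\|\\
&\le Ka_0\sigma_1^2+\frac14\sum_ta_{t-1}\|G_t\|^2+4K^2D_1^2S_3 .
\end{aligned}
$$
Substituting this into (3) proves the lemma. $\blacksquare$

*Proof of Theorem 1.* Take $b_t=a_t=1/\sqrt{v_t}$. This sequence is nonincreasing, so Lemma 2 applies with $K=1$. Let $V=\mathbb E[1/a_T]=\mathbb E\sqrt{v_T}$. Using $a_T\le a_{t-1}$ and Cauchy–Schwarz twice,
$$
\sum_t\mathbb E\|G_t\|\le\mathbb E\sqrt{\frac T{a_T}\sum_ta_{t-1}\|G_t\|^2}\le\sqrt{TVQ}. \tag{4}
$$

First we bound $Q$ in terms of $V$. Sum the descent inequality
$$
f(x_{t+1})\le f(x_t)-\eta a_t\langle G_t,g_t\rangle+\frac{\eta^2L}2\frac{\|g_t\|^2}{v_t}
$$
and apply (1). This gives $S_1\le\Delta/\eta+\eta L\ln(\sqrt{v_T}/\epsilon)$. Lemma 1 gives $S_2\le R$. Smoothness and (1) give
$$
S_3\le\eta^2L^2\sum_t\frac{\|g_t\|^2}{v_t^{3/2}}\le\frac{2\eta^2L^2}\epsilon .
$$
By Lemma 2 and Jensen's inequality,
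$$
Q\le4M+4\eta L\ln(V/\epsilon). \tag{5}
$$

Next we bound $V$ in terms of $Q$. Since $v_T\le\epsilon^2+2\sum_t\|s_t\|^2+2\sum_t\|e_t\|^2$, Lemma 1 gives
$$
\sqrt{v_T}-\lambda\le\frac{v_T}{\sqrt{v_T}+\lambda}
\le\frac{\epsilon^2}\lambda+2\sum_t\frac{\|s_t\|^2}{\sqrt{v_{t-1}}+\lambda}+2R .
$$
By (2), the last sum has expectation at most $D_0T/\lambda+D_1Q$. As $\epsilon^2+2D_0T=\lambda^2$, we obtain
$$
V\le2\lambda+2R+2D_1Q. \tag{6}
$$

Finally, insert (5) into (6). By $\ln y\le\sqrt y$ and AM–GM,
$$
8D_1\eta L\ln(V/\epsilon)\le V/3+48D_1^2\eta^2L^2/\epsilon .
$$
Therefore
$$
V\le3\lambda+12D_1M+3R+72D_1^2\eta^2L^2/\epsilon\le W.
$$
The theorem follows from (4) and (5). $\blacksquare$

**Discussion.** The obstacle in [1] is a mismatch between gradients at $x_t$ and at the perturbed weights. It appears when one bounds the conditional second moment of $g_t$. In Lemma 2, the step-size difference $\delta_t$ multiplies $s_t$ instead, so the mismatch never arises. Lemma 1 starts from the same Lipschitz estimate as [1, Lemma 3], which bounds $v_t$ by a multiple of $u_t$. It is the reverse comparison that makes the errors summable.

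### C. LightSAM-II (AdaGrad)

> **Algorithm 2** [1]. Run Algorithm 1 with vector accumulators $u_t=u_{t-1}+s_t^2$ and $v_t=v_{t-1}+g_t^2$, whose entries start at $\epsilon^2$. Squares, roots and quotients are coordinate-wise.

For the coordinate-wise algorithms, [1] makes the following assumptions for all $x,y,\xi$ and every coordinate $l$.

**Assumption 3** (Coordinate-wise $L$-smoothness). $|\partial_lf(x,\xi)-\partial_lf(y,\xi)|\le L|x_l-y_l|$.

**Assumption 4** (Coordinate-wise affine noise variance). $\mathbb E(\partial_lf(x,\xi))^2\le D_0+D_1(\partial_lf(x))^2$.

**Theorem 2.** *Define $\bar M,\bar W$ as $M,W$, with $\Delta/d$ and $\|G_1\|^2/d$ in place of $\Delta$ and $\|G_1\|^2$. Under Assumptions 3 and 4, for all $\rho\ge0$ and $\eta,\epsilon>0$, Algorithm 2 satisfies*
$$
\frac1T\sum_t\mathbb E\|\nabla f(x_t)\|_1
\le2d\sqrt{\frac{\bar W\big(\bar M+\eta L\ln(\bar W/\epsilon)\big)}T}
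=O\Big(\frac{\sqrt{\ln T}}{T^{1/4}}\Big).
$$

*Proof.* Assumption 3 forces $\partial_lf(x,\xi)$ to depend on $x$ only through $x_l$. Hence $f(x,\xi)=\sum_lf_l(x_l,\xi)$ for functions $f_l(\cdot,\xi)$ of one variable. Each $f_l=\mathbb Ef_l(\cdot,\xi)$ is bounded below, and the initial gaps of the $f_l$ sum to $\Delta$.

Coordinate $l$ of Algorithm 2 is exactly Algorithm 1 applied to $f_l$, which satisfies Assumptions 1 and 2. Theorem 1 therefore applies, with constants $M_l,W_l$ whose averages are $\bar M,\bar W$. Add the $d$ bounds, using Cauchy–Schwarz and the concavity of $\ln$. $\blacksquare$

**Remark 2.** This proves [1, Corollary 2]. We do not claim the explicit constant of [1, Theorem 2]. Its derivation is omitted there, and its leading term has $\sqrt d$ where ours has $d$.

### D. LightSAM-III (Adam)

> **Algorithm 3** [1]. Set $r_0=m_0=0$ and $u_0=v_0=\epsilon^2$. For $t=1,\dots,T$, draw $\xi_t$ and compute, coordinate-wise,
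> $$r_t=\beta_1r_{t-1}+(1-\beta_1)s_t,\quad u_t=\beta_2u_{t-1}+(1-\beta_2)s_t^2,\quad w_t=x_t+\rho\,r_t/\sqrt{u_t},$$
> $$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\quad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\quad x_{t+1}=x_t-\eta\,m_t/\sqrt{v_t}.$$

**Theorem 3.** *Fix $\beta_1\in[0,1)$, $\epsilon>0$ and $c\ge1$. Suppose that Assumptions 3 and 4 hold and that*
$$
0<1-\beta_2\le c/T,\qquad c^{-1}\le\eta\sqrt T\le c,\qquad 0\le\rho\le cT^{-1/4}.
$$
*Then Algorithm 3 satisfies $\frac1T\sum_t\mathbb E\|\nabla f(x_t)\|_1=O(T^{-1/4})$ as $T\to\infty$.*

**Remark 3.** Compared with [1, Theorem 3], this removes a factor $\ln T$ and allows a larger radius than $O(T^{-1/2})$. That theorem states only $\eta=O(T^{-1/2})$, but its proof also uses $1/\eta=O(\sqrt T)$. Without a lower bound on $\eta$, the iterates could stay arbitrarily close to $x_1$.

*Proof.* As in Theorem 2, it suffices to treat $d=1$. Let $C$ denote constants depending only on $c,\beta_1,\epsilon,L,D_0,D_1,\Delta$ and $|G_1|$. Take $T\ge2c$, so that $\beta_2^t\ge e^{-2c}$ for $t\le T$.

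We first choose the weights in Lemma 2. Put $\theta=\beta_1/(1-\beta_1)$ and
$$
a_t=\frac{\beta_2^{t/2}}{\sqrt{v_t}}=\Big(\epsilon^2+(1-\beta_2)\sum_{k\le t}\beta_2^{-k}g_k^2\Big)^{-1/2},
\qquad b_t=(1-\beta_1)\sum_{k=t}^T\beta_1^{k-t}a_k ,
$$
with $b_{T+1}=0$. The sequence $a_t$ is nonincreasing with $a_0=1/\epsilon$. Moreover, $0\le b_t\le a_t$ and $a_t=b_t+\theta(b_t-b_{t+1})$. Thus
$$
\sum_{k=t}^T(a_{k-1}-b_k)=a_{t-1}-a_T+\theta b_t\le(1+\theta)a_{t-1},
$$
and Lemma 2 applies with $K=1+\theta$.

We bound its three sums in terms of $N=\sum_ta_ts_t^2$. By (2), $\mathbb EN\le D_0T/\epsilon+D_1Q$. Since $u_t\ge e^{-2c}\epsilon^2$, we have
$$
|e_t|\le C\rho|r_t|,\qquad |x_{t+1}-x_t|\le C\eta a_t|m_t|\le C\eta|m_t| .
$$
Convexity gives $r_t^2\le(1-\beta_1)\sum_{k\le t}\beta_1^{t-k}s_k^2$, so $\sum_ta_tr_t^2\le\sum_tb_ts_t^2\le N$. Hence $\sum_ta_te_t^2\le C\rho^2N$. The same argument for $m_t$ gives
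$$
\sum_ta_tm_t^2\le\sum_ta_tg_t^2\le2N+2\sum_ta_te_t^2\le CN. \tag{7}
$$
It follows that $S_2\le C\rho^2N$ and $S_3\le C\eta^2N$.

For $S_1$, write $g_t=m_t+\theta(m_t-m_{t-1})$ and sum by parts:
$$
S_1=\sum_ta_tG_tm_t+\theta\sum_tb_{t+1}(G_t-G_{t+1})m_t\le\sum_ta_tG_tm_t+C\eta N .
$$
Let $F_t=f(x_t)-\inf f\ge0$. The descent inequality, multiplied by $\beta_2^{t/2}$, implies
$$
\eta a_tG_tm_t\le\beta_2^{(t-1)/2}F_t-\beta_2^{t/2}F_{t+1}+C\eta^2a_tm_t^2 .
$$
Summing and using (7), we get $S_1\le\Delta/\eta+C\eta N$.

Lemma 2 now gives
$$
Q\le C\sqrt T+C\,\mathbb EN/\sqrt T\le C\sqrt T+CQ/\sqrt T.
$$
So for large $T$ we have $Q\le C\sqrt T$ and $\mathbb EN\le CT$. Finally, by (7),
$$
\frac1{a_T}=a_T\cdot a_T^{-2}\le\epsilon+\frac CT\sum_ta_tg_t^2\le\epsilon+\frac{CN}T .
$$
Thus $V=\mathbb E[1/a_T]\le C$. Inequality (4) uses only the monotonicity of $a_t$, and it gives $\sum_t\mathbb E|G_t|\le CT^{3/4}$. $\blacksquare$

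## IV. Conclusion

LightSAM-I is AdaGrad-Norm with gradient errors whose weighted squares have a bounded sum. This explains why every perturbation radius is admissible: the radius changes only that bound, which does not affect the leading term of the rate. The coordinate-wise results rely on Assumption 3, which makes the losses separable. We have not treated those two algorithms on non-separable losses.

## Appendix: Recovering the Constants of Cheng et al.

This comparison is not used in the proofs above. Put $X=\frac1T\big(\sum_t\mathbb E\|G_t\|\big)^2$. In terms of the constants $D_2,A_1,\dots,A_7$ defined there, [1, Theorem 1] reads
$$
X\le2A_6(A_3+2A_5\ln A_6)+2A_7\ln(A_7+e)+4096D_1^2A_4^2\Big(2A_4+\frac{16D_1A_4A_5}{A_6}\Big)^2+1. \tag{8}
$$
We read this formula with three normalizations, none of which our Theorem 1 needs.

- **$f\ge0$.** The proof in [1] discards the final function value.
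- **$\epsilon\le1/2$.** The proof of [1, Lemma 2] takes $\epsilon$ to be very small.
- **$A_6\ge1$.** This is automatic if $D_1\ge1/64$ or $D_0T\ge1/8$. Some such condition is necessary: for $f\equiv0$, $\rho=0$, $\epsilon=2^{-7}$ and large $\eta L$, the right side of (8) becomes negative as $D_0,D_1\to0$.

We show that the first term of (8) alone bounds $X$. Deleting nonnegative terms from the definitions in [1] gives $A_4,A_7\ge0$, $D_2\ge\max\{1,4D_1\}$, and
$$
\epsilon A_1=\|\nabla f(\hat w_1)\|^2+4(1+2D_2)L^2\big(\eta^2+4\rho^2\ln\tfrac1\epsilon\big),\qquad A_2\ge2\eta^2L\ln\tfrac1\epsilon,
$$
$$
A_3\ge\sqrt\kappa\Big[\frac{4f(x_1)}\eta+\frac{8D_0+32\rho^2L^2}\epsilon+16D_1A_1+\frac{8A_2}\eta\Big],
$$
$$
A_5\ge12\eta L+8,\qquad A_6\ge2\lambda+4D_1A_3+8D_1A_5 .
$$
Here $\hat w_1$ is a point with $\|\hat w_1-x_1\|\le\rho$. Thus $\|G_1\|^2\le2\|\nabla f(\hat w_1)\|^2+2\rho^2L^2$, which gives $\epsilon A_1\ge\frac12\|G_1\|^2+32D_1\eta^2L^2$. Comparing term by term with $M$, we obtain
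$$
A_3\ge4M+4\eta L\ln(2/\epsilon),\qquad 2A_6\ge4\lambda+32D_1M .
$$

If $D_1\ge1/2$ or $\lambda\ge9M$, then $W\le2A_6$. Theorem 1 then gives
$$
X\le2A_6\big(4M+4\eta L\ln(2A_6/\epsilon)\big)\le2A_6(A_3+2A_5\ln A_6).
$$

Otherwise $D_1<1/2$ and $\lambda<9M$. Jensen's inequality and (2) give $\|G_t\|^2\le D_0+D_1\|G_t\|^2$, so $\|G_t\|^2\le2D_0$. Hence
$$
X\le2D_0T\le\lambda^2\le9\lambda M\le2A_6A_3 .
$$
In both cases (8) follows. $\blacksquare$
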